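\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Private Cost Information and the Collapse of Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the Burdett--Judd model with unit demand, Atayev (2022) shows that publishing sellers' production cost harms consumers. We ask how much harm is possible when consumers instead receive private signals whose distribution the sellers know. Suppose the search cost exceeds $\kappa\approx0.0763$ times the expected gains from trade. Then, for any number of firms and any nondegenerate cost distribution, there are almost uninformative signals under which monopoly pricing is the only symmetric equilibrium. This holds even if every cost realization would support active search. In duopoly the constant is exact: at or below the threshold, search survives every information structure. For duopoly we also give a consumer surplus guarantee that is within five percent of the best bound in terms of mean gains and search cost, and the exact factor by which information can force markups up as the search cost vanishes.
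\end{abstract}

\section{Introduction}

Much of the consumer search literature finds that buyers gain from knowing sellers' costs. Atayev (2022) shows that simultaneous search reverses this conclusion. If the search cost is low enough for every cost realization to support active search, consumers compare more prices on average, and obtain more surplus, when the cost is secret than when it is published.

The harm from publication is limited. Under the same assumption, every public announcement leaves an equilibrium in which more than sixty percent of consumers compare prices. But news about costs need not reach all buyers in the same form. This paper asks how far the harm can go when the news is private. Monopoly pricing without price comparison, the \emph{Diamond outcome}, is always an equilibrium, so the question concerns the equilibrium most favorable to consumers.

We keep Atayev's model, with unit demand and a common search cost $s$. We add private signals for consumers and let firms know how the signals are distributed in the population. Write $w$ for the consumers' valuation minus the production cost, and $\bar w$ for its mean. There are three results.

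First, \emph{almost uninformative signals can remove all consumer surplus.} There is an explicit constant $\kappa\approx0.0763$ such that, if $s>\kappa\bar w$, some information structure makes the Diamond outcome the only equilibrium with symmetric pricing. This holds for any number of firms and any nondegenerate cost distribution, and no consumer's estimate of the cost moves by more than a prescribed $\varepsilon$. Under secrecy, search survives up to $s\approx0.1039\,\bar w$. For a concentrated cost distribution, the result thus covers about the top quarter of the search costs to which Atayev's theorem applies.

Second, \emph{in duopoly the constant cannot be lowered.} If $s\le\kappa\bar w$, every information structure has an equilibrium with active search and consumer surplus at least $0.95\,(\bar w-s/\kappa)$. No bound that depends only on $\bar w$ and $s$ can exceed $\bar w-s/\kappa$.

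Third, \emph{private information remains harmful when search is cheap.} In duopoly, as $s\to0$, the ratio of the average markup under publication to that under secrecy tends to one. The largest ratio that private signals can force in all equilibria tends to
\[
\tfrac12\Big(1+\sqrt{\E[w]\,\E[1/w]}\Big).
\]
This exceeds one for every nondegenerate cost distribution and is unbounded across distributions.

The first result rests on contagion, but two standard ingredients of contagion arguments are missing. No consumer need have a dominant action from which contagion could start. And search decisions are not strategic complements, because price dispersion disappears both when nobody compares prices and when everybody does. We use the second feature to make up for the first. A slight difference in beliefs about the cost forces some type of consumer to play a pure strategy. A market populated by that type alone has no price dispersion, \emph{whichever} pure strategy it plays. A consumer who suspects that she is in such a market therefore does not compare prices in any equilibrium, and her behavior spreads to everyone else.

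Section 2 reviews earlier work and Section 3 describes the model. Section 4 derives the threshold, Section 5 gives the welfare bounds, and Section 6 treats extensions. The main proofs are collected in the appendix.

\section{Related Literature}

The closest paper is Atayev (2022), who compares secrecy with public disclosure in the model of Burdett and Judd (1983). He selects the stable equilibrium with active search over the outcome of Diamond (1971), as do Fershtman and Fishman (1992). We identify when this equilibrium survives small changes in information and bound the harm from large changes. Tappata (2009) and Yang and Ye (2008) study price adjustment under cost uncertainty and nonsequential search. Dana (1994), Janssen, Pichler and Weidenholzer (2011), and Duffie, Dworczak and Zhu (2017) study cost information under sequential search. Bergemann, Brooks and Morris (2021) bound prices over all structures of \emph{sellers'} information about the number of quotes. Whitmeyer (2020) obtains the Diamond outcome when firms choose information about match values. Our signals go to consumers and concern the production cost.

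The methods come from the literature on contagion and robustness (Rubinstein, 1989; Carlsson and van Damme, 1993; Kajii and Morris, 1997). Finding a robust equilibrium by maximizing an expected potential is the idea of Ui (2001), and the potential for a continuum of players is that of Sandholm (2001). Frankel, Morris and Pauzner (2003) show that noise selects potential maximizers in supermodular games. Our exponentially distributed index is modeled on the geometric constructions of Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2024). Evaluating a potential along a shifted profile is also familiar from coding theory (Yedla et al., 2012).

The uniqueness results just cited for games use strategic complementarities and types with a dominant action. Karp, Lee and Mason (2007) study a global game in which, as here, complementarity gives way to substitutability. Koessler, Scarsini and Tomala (2026) obtain full implementation in nonatomic games with a strictly concave potential. Our game is not supermodular, its potential is not concave, and no type need have a dominant action. The step that generates committed behavior from the shape of price dispersion is, to our knowledge, new.

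\section{Model}

There are $N\ge2$ firms and a unit mass of consumers, each of whom values one unit of a homogeneous good at $v$. The firms' common marginal cost takes values $0\le c_1<\dots<c_K<v$, each with positive probability, and $K\ge2$. Put $w=v-c$, $w_k=v-c_k$ and $\bar w=\E[w]$. A consumer chooses $m\in\{1,\dots,N\}$, pays $(m-1)s$ with $s>0$, and samples $m$ firms at random. She buys at the lowest quote if it does not exceed $v$.

An \emph{information structure} consists of a random state $\omega$, which includes the cost, and a distribution $\pi(\cdot\mid\omega)$ of signals in the population. Signals lie in a standard Borel space. We require the distributions $\pi(\cdot\mid\omega)$ to have densities with respect to one $\sigma$-finite measure $\nu$, which is automatic for countably many signals. Firms observe $\omega$ and set prices. A consumer observes only her own signal $t$, a draw from $\pi(\cdot\mid\omega)$, and chooses $m$.

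Under \emph{secrecy} the signal is constant, and under \emph{public disclosure} it equals the cost. A structure is \emph{$\varepsilon$-secret} if $|\E[w\mid t]-\bar w|\le\varepsilon$ almost surely.

An \emph{equilibrium} is a Bayesian Nash equilibrium in which, in each state, all firms use the same price distribution. Strategies that agree almost surely are identified. Search is \emph{active} if consumers take more than one quote with positive probability.

\section{Equilibrium}

\subsection{Prices and the Benefit of Search}

Let $q_m$ be the share of consumers who take $m$ quotes in a given state. Burdett and Judd (1983) show that the symmetric pricing equilibrium is then unique. Each firm draws $x$ uniformly from $(0,1)$ and charges $c+wg(x)$, where
\[
g(x)=\frac{q_1}{\phi(x)},\qquad \phi(x)=\sum_{m=1}^N m\,q_m x^{m-1}.
\]
This includes monopoly pricing when $q_1=1$ and marginal-cost pricing when $q_1=0$. Industry profit is $wq_1$. For $m\ge2$, the $m$th quote lowers a consumer's expected payment by $wB_m$, where
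\begin{equation}\label{eq:B}
B_m=\int_0^1\big[(m-1)x^{m-2}-mx^{m-1}\big]g(x)\,dx
=\int_0^1x^{m-1}(1-x)\big(-g'(x)\big)\,dx .
\end{equation}

Suppose that nobody takes more than two quotes, and write $q=q_2$. Then $B_2$ equals
\[
A(q)=\frac{1-q}{2q^2}\Big(\ln\frac{1+q}{1-q}-2q\Big),\qquad A(0)=A(1)=0 .
\]
The function $A$ is continuous on $[0,1]$. As Atayev notes, it is strictly concave, since
\[
A''(q)=-\int_0^1\frac{4x(1-2x)^2}{(1-q+2qx)^{3}}\,dx .
\]
Its maximum $A^*\approx0.1039$ is attained at $q^*\approx0.635$.

A strategy is now a probability $a(t)$ of taking two quotes, and $q(\omega)=\int a(t)\,\pi(dt\mid\omega)$. The strategy is optimal among those using at most two quotes if and only if
\begin{equation}\label{eq:VI}
\E\big[(wA(q)-s)(q-\tilde q)\big]\ge0
\end{equation}
for the share $\tilde q$ generated by every other such strategy. Expected industry profit, which is also the average markup, and consumer surplus are
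\[
\Pi=\E[w(1-q)],\qquad CS=\E[q(w-s)] .
\]

Atayev's result can be stated as follows. Assume $s\le\bar s_K:=A^*w_K$. The stable active equilibrium under secrecy has $q=q^U$, the largest root of $\bar wA(q)=s$. Under public disclosure, $q$ is the largest root of $wA(q)=s$. With superscripts $U$ and $O$ for these two cases, his Proposition 3 gives $CS^U>CS^O$. Under the same assumption, any public signal leaves an equilibrium with $q\ge q^*$ in every state, because the posterior mean of $w$ is at least $w_K$.

Our threshold depends on the largest \emph{average} of $A$. Define
\[
\Phi(q)=\int_0^qA(r)\,dr,\qquad \kappa=\max_{0<q\le1}\frac{\Phi(q)}{q}.
\]

\begin{lemma}\label{lem:const}
(i) The maximum is attained at a single point $\hat q>\max\{q^*,0.88\}$. Moreover $0.0762<\kappa<0.0764$ and $A^*/2\le\kappa<A^*$.

(ii) If $M\ge3$ and $q_m=0$ for all $m>M$, then $B_M<\kappa$.
\end{lemma}

Part (ii) is needed because privately informed consumers may disagree about price dispersion. The usual argument that nobody takes three quotes is then unavailable.

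\subsection{Signals That Eliminate Search}

\begin{proposition}\label{prop:collapse}
Let $N\ge2$ and $s>\kappa\bar w$. For every $\varepsilon>0$ there is an $\varepsilon$-secret information structure with a unique equilibrium. In it every consumer takes one quote, every firm charges $v$, and consumer surplus is zero.
\end{proposition}

The structure has two small parameters, $d$ and $\gamma$. Let $\xi\in\{+,-\}$ be a weak \emph{tip} about the cost, drawn with
\[
\Pr(\xi=+\mid w)=\frac12\Big(1+\frac{d\,(w-\bar w)}{\operatorname{Var}(w)}\Big).
\]
The two tips are equally likely, and $\E[w\mid\xi=\pm]=w_\pm:=\bar w\pm d$. A regime is drawn next. The regime and the variables $\theta$ and $\zeta$ below are mutually independent and independent of $(c,\xi)$.
\begin{itemize}
\item \emph{Ordinary regime} (probability $1-\gamma^2$). An index $\theta$ is drawn from the exponential distribution with rate $\eta=\gamma^4$. A share $\gamma$ of consumers receive the tip $\xi$. Every other consumer receives the number $\max\{0,\theta-u\}$, where $u$ is idiosyncratic and uniform on $[0,1]$.
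\item \emph{Exceptional regime} (probability $\gamma^2$). A fair coin $\zeta\in\{+,-\}$ is tossed. A share $1-\gamma$ of consumers receive the signal $\zeta$, which they cannot distinguish from a tip. The rest receive the number $0$.
\end{itemize}

The argument follows the three kinds of signal. Holders of $+$ and $-$ are nearly sure that the regime is ordinary. They expect almost the same search behavior from others but different costs, so they cannot both be indifferent. At least one of the two signals thus leads to a pure action.

A holder of $0$ is nearly sure that the regime is exceptional. With probability about one half, almost everybody around her takes that same pure action and prices are hardly dispersed. She takes one quote.

Holders of positive numbers, finally, could act as if their number were slightly lower. Averaged over these consumers, the deviation gives up the second quote along a path of search shares that starts at zero. Along such a path the second quote is worth at most about $\kappa\bar w$ on average, which is less than its cost. So the deviation pays unless none of them compares prices. Once they stop, the few holders of tips stop too.

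Cost uncertainty is essential. If the cost were known, ignoring all signals would be an active equilibrium whenever $s\le A^*w$. Dominant actions are not needed. If $s<\bar s_K$, every type strictly prefers two quotes to one when $q=q^*$, and one to two when $q=0$.

\subsection{When Search Survives}

\begin{proposition}\label{prop:survive}
Let $N=2$. Under every information structure, the potential
\[
V(a)=\E[w\Phi(q)-sq]
\]
has a maximizer, and every maximizer is an equilibrium. If $s\le\kappa\bar w$, some maximizer has active search. Hence information can make the Diamond outcome the unique equilibrium if and only if $s>\kappa\bar w$.
\end{proposition}

The derivative of $V$ is the private net benefit of a second quote, so its maximizers are equilibria. The Diamond outcome has potential zero. Ignoring the signal and taking two quotes with probability $\hat q$ has potential $\hat q(\kappa\bar w-s)$. This changes sign exactly where Proposition \ref{prop:collapse} begins to apply.

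\section{Welfare Analysis}

Consider the market in Atayev's Figure 1, where $v=1$ and the cost is $0$ or $0.4$ with equal probabilities. Set $s=0.062$, so that $\kappa\bar w<s<\bar s_K$. Consumer surplus is about $0.65$ under secrecy and about $0.61$ under public disclosure. Under the signals of Proposition \ref{prop:collapse} it is zero. The threshold decides whether the advantage of secrecy extends to near-secrecy.

\begin{corollary}\label{cor:near}
Let $N=2$ and $s\le\bar s_K$.
\begin{itemize}
\item[(i)] If $s<\kappa\bar w$, there is $\varepsilon>0$ such that every $\varepsilon$-secret structure has an equilibrium with $CS>CS^O$.
\item[(ii)] If $s>\kappa\bar w$, then for every $\varepsilon>0$ some $\varepsilon$-secret structure has $CS=0<CS^O$ in its only equilibrium.
\end{itemize}
\end{corollary}

Below the threshold we can also bound the harm from signals of any precision.

\begin{proposition}\label{prop:guarantee}
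Let $N=2$ and $s\le\kappa\bar w$.
\begin{itemize}
\item[(i)] Every information structure has an equilibrium with active search and
\[
CS\ge0.95\,(\bar w-s/\kappa).
\]
\item[(ii)] Given $\bar w$, $s$ and $\varepsilon>0$, there are a valuation and a cost distribution with $\E[w]=\bar w$ and $s\le\bar s_K$, and an information structure, such that $CS\le\bar w-s/\kappa+\varepsilon$ in every equilibrium.
\end{itemize}
\end{proposition}

Information can shut down search on any event where the mean gain from trade is below $s/\kappa$ and the cost is uncertain. Part (ii) makes such an event almost certain. Part (i) shows that no other combination of cost distribution and signals does much more damage.

We turn to cheap search. Under secrecy markups then vanish, so we compare them in proportional terms. For an information structure $I$, let $\Pi(I,s)$ be the infimum of the average markup over its equilibria.

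\begin{proposition}\label{prop:cheap}
Let $N=2$, and fix $v$ and the cost distribution. As $s\to0$,
\[
\frac{\inf_I\Pi(I,s)}{\Pi^U}\to1,\qquad \frac{\Pi^O}{\Pi^U}\to1,\qquad
\frac{\sup_I\Pi(I,s)}{\Pi^U}\to R:=\frac{1+\sqrt{\bar w\,\E[1/w]}}{2}>1 .
\]
The limit $R$ is attained by structures with two signals, in which the state is the cost alone.
\end{proposition}

Secrecy is thus asymptotically the best way to keep markups low, and public disclosure is asymptotically as good. The harmful structure sends a warning to a small share of consumers, and to more of them when the cost is high. Warned consumers expect little dispersion and take one quote. Some are also warned when the cost is low, and these captive buyers sustain high markups where the gains from trade are large. The unwarned cannot offset this, since they all compare prices already.

\section{Extensions}

\subsection{Continuous Cost Distribution}

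The proof of Proposition \ref{prop:collapse} applies to any nondegenerate cost distribution with compact support in $[0,v)$. If the distribution has no atoms, firms need to observe nothing but their cost. Indeed, the proof uses only the joint law of $(\xi,\text{regime},\theta,\zeta)$ and the fact that the mean of $w$ given these variables is $w_\xi$. Both can be arranged with functions of $w$.

Let $F$ be the distribution function of $w$, and set $\xi=+$ when $F(w)\in[r,r+\frac12]$. By continuity, some $r\in[0,\frac12]$ gives $\E[w\mid\xi=+]=\bar w+d$ when $d$ is small. Let $F_\xi$ be the distribution of $w$ given $\xi$, and put $J=\int_{w_\xi}^{w}(x-w_\xi)\,dF_\xi(x)$. The map $J$ carries each of the measures $(w-w_\xi)^+dF_\xi$ and $(w_\xi-w)^+dF_\xi$ to Lebesgue measure on the same interval. Hence $\E[w\mid\xi,J]=w_\xi$, and $J$ has no atoms given $\xi$. The conditional quantile of $J$ is then uniform and independent of $\xi$, and it can generate the regime, $\theta$ and $\zeta$.

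\subsection{Consumers Who Always Compare Prices}

Suppose that a share $\lambda$ of consumers always see two prices at no cost. If $\lambda\le\gamma$, the share of comparing consumers changes by at most $\gamma$ in every state. The proof of Proposition \ref{prop:collapse} is written with this slack and applies unchanged. In the unique equilibrium nobody pays for a second quote, and consumer surplus is $\lambda\bar w$. The collapse therefore survives a sufficiently small share of such consumers.

\subsection{More Than Two Firms}

If nobody takes three quotes, then $-xg'(x)=g(1-g)\le\frac14$. By \eqref{eq:B}, $B_m\le B_3\le1/24$ for all $m\ge3$. So when $s\ge w_1/24$, every duopoly equilibrium remains an equilibrium for any $N$. Under this condition the threshold in Proposition \ref{prop:survive}, Corollary \ref{cor:near} and Proposition \ref{prop:guarantee}(i) hold for every $N$.

If $w_1\le1.8\,\bar w$, the condition holds on an interval of search costs with $\kappa\bar w$ in its interior. The constant in Proposition \ref{prop:collapse} is therefore best possible for every number of firms.

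\section{Conclusion}

Public disclosure of production costs does bounded harm under Atayev's assumption. Private signals that reveal almost nothing can restore monopoly pricing as the only equilibrium once $s>\kappa\bar w$, and this constant is sharp. Two questions remain open. We have not determined the exact worst-case surplus for a given cost distribution at intermediate search costs. Nor do we know whether search always survives when $N\ge3$ and $s$ is below both $\kappa\bar w$ and $w_1/24$, where a third quote may pay and the potential argument does not apply.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:const}}

(i) The derivative of $\Phi(q)/q$ has the sign of $qA(q)-\Phi(q)$. This function starts at $0$, has derivative $qA'(q)$, and ends at $-\Phi(1)<0$. It therefore has one positive zero $\hat q$, which exceeds $q^*$ and is the unique maximizer.

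From $A(q)=(1-q)\sum_{j\ge1}q^{2j-1}/(2j+1)$ we get
\[
\Phi(q)=\sum_{j\ge1}\frac{q^{2j}}{2j+1}\Big(\frac1{2j}-\frac q{2j+1}\Big),\qquad
\Phi(1)=2-\ln2-\frac{\pi^2}8>0.0731 .
\]
Direct evaluation gives $0.06714<\Phi(0.88)<0.06716$ and $0.07682<A(0.88)<0.07683$. Thus $0.88\,A(0.88)>\Phi(0.88)$, so $\hat q>0.88$. Also $\kappa\ge\Phi(0.88)/0.88>0.0762$.

Since $A$ decreases on $[0.88,1]$, on that interval
\[
\frac{\Phi(q)}q\le\frac{\Phi(0.88)+(q-0.88)A(0.88)}{q}\le\Phi(0.88)+0.12\,A(0.88)<0.0764 .
\]
The second inequality holds because the middle expression increases in $q$. Concavity of $A$ gives $\kappa\ge\Phi(1)\ge A^*/2$. Finally $\kappa<A^*$, because $\kappa$ is an average of $A$.

(ii) If $q_1=0$, then $B_M=0$. Assume $q_1>0$. Since $x\phi'(x)\le(M-1)(\phi(x)-q_1)$, we have $-xg'(x)\le(M-1)g(1-g)\le(M-1)/4$. By \eqref{eq:B},
\[
B_M\le\frac{M-1}4\int_0^1x^{M-2}(1-x)\,dx=\frac1{4M},
\]
which is below $\kappa$ for $M\ge4$.

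Let $M=3$. Take $0<x<x'$, and put $k=x'/x$ and $b=1/g(x)-1$. Then $1/g(x')-1\le k^2b$, so
\[
0\le g(x)-g(x')\le\frac{(k^2-1)b}{(1+b)(1+k^2b)}\le\frac{k-1}{k+1}=\frac{x'-x}{x'+x}.
\]
The last inequality uses $(1+b)(1+k^2b)-(1+k)^2b=(1-kb)^2\ge0$. Because $2x-3x^2$ integrates to zero,
\begin{align*}
B_3&=\int_0^13x\big(\tfrac23-x\big)\big[g(x)-g(\tfrac23)\big]dx\\
&\le\int_0^1\frac{3x(x-\frac23)^2}{x+\frac23}\,dx
=\frac{10}3-\frac{32}9\ln\frac52<0.0755<\kappa .
\end{align*}
\qed

\subsection{Proof of Proposition \ref{prop:collapse}}

Choose $d\in(0,\varepsilon]$ so small that the probabilities defining $\xi$ lie in $[0,1]$ and $\kappa w_+<s$. Put
\[
\mu=\gamma+\max\{|A(q)-A(q')|:\ |q-q'|\le2\gamma\}.
\]
Since $\mu\to0$ as $\gamma\to0$, we can choose $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
w_+(\kappa+\mu)<s\qquad\text{and}\qquad \bar w\,w_+\mu<sd .
\end{equation}
The signals have densities with respect to Lebesgue measure on $(0,\infty)$ plus unit masses on $+$, $-$ and $0$. Given $\xi$, the regime, $\theta$, $\zeta$ and a consumer's signal, the mean of $w$ is $w_\xi$. The structure is therefore $\varepsilon$-secret. The search shares depend only on $\xi$, the regime, $\theta$ and $\zeta$, so $w$ may be replaced by $w_\xi$ in every expected benefit of search.

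The Diamond outcome is an equilibrium. Fix any equilibrium.

\medskip\noindent\emph{Step 1: nobody takes more than two quotes.}
Let $M$ be the largest number of quotes taken with positive probability. If $M\ge3$, Lemma \ref{lem:const}(ii) applies in almost every state. The expected benefit of the $M$th quote is then at most $\kappa w_+<s$ after almost every signal, a contradiction.

Let $a_+$, $a_-$, $a(0)$ and $a(t)$ for $t>0$ be the probabilities of taking two quotes. Define
\[
y(\theta)=\int_0^1a(\max\{0,\theta-u\})\,du,\qquad \bar A=\E[A(y(\theta))].
\]
Then $q=(1-\gamma)y(\theta)+\gamma a_\xi$ in the ordinary regime, and $q=(1-\gamma)a_\zeta+\gamma a(0)$ in the exceptional regime.

\medskip\noindent\emph{Step 2: $a_+$ or $a_-$ belongs to $\{0,1\}$.}
A holder of $+$ or $-$ assigns to the exceptional regime the probability
\[
\frac{\gamma^2(1-\gamma)}{\gamma^2(1-\gamma)+(1-\gamma^2)\gamma}=\frac{\gamma}{1+2\gamma}\le\gamma .
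\]
Conditional on the ordinary regime she knows $\xi$ and holds the prior belief about $\theta$, and $|q-y(\theta)|\le\gamma$. Her expected benefit $G_\pm$ from a second quote thus satisfies
\begin{equation}\label{eq:G}
|G_\pm-w_\pm\bar A|\le w_+\mu .
\end{equation}
If both types mixed, then $G_+=G_-=s$, and
\[
2sd=w_+(s-w_-\bar A)-w_-(s-w_+\bar A)\le2\bar w\,w_+\mu .
\]
This contradicts \eqref{eq:gamma}.

\medskip\noindent\emph{Step 3: $a(0)=0$.}
The probability of the ordinary regime together with signal $0$ is at most $\Pr(\theta\le1)\le\gamma^4$. The probability of the exceptional regime together with signal $0$ is $\gamma^3$. A holder of $0$ therefore assigns probability at most $\gamma$ to the ordinary regime.

In the exceptional regime she regards $\zeta$ as a fair coin. By Step 2, at least one value of $\zeta$ puts $q$ within $\gamma$ of $0$ or $1$, so that $A(q)\le\mu-\gamma$. Her expected benefit is at most
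\[
w_+(A^*/2+\mu)\le w_+(\kappa+\mu)<s .
\]

\medskip\noindent\emph{Step 4: $a(t)=0$ for almost every $t>0$.}
Set $a(t)=0$ for $t<0$. By Step 3, $y(\theta)=\int_{\theta-1}^{\theta}a(t)\,dt$. This function is $1$-Lipschitz and vanishes for $\theta\le0$. For $y\in[0,1]$ define
\[
\psi(y)=\frac12\sum_{\xi\in\{+,-\}}w_\xi\,A\big((1-\gamma)y+\gamma a_\xi\big)-s,\qquad
\Psi(y)=\int_0^y\psi(r)\,dr .
\]
We have $\psi(y)\le\bar w(A(y)+\mu)-s$ and $\Phi(y)\le\kappa y$. Hence
\begin{equation}\label{eq:Psi}
\Psi(y)\le-\sigma y,\qquad\text{where }\sigma=s-\bar w(\kappa+\mu)>0 .
\end{equation}

For $\delta>0$, consider the strategy that plays $a(t-\delta)$ at each $t>0$ and is unchanged at $+$, $-$ and $0$. It leaves the exceptional regime unaffected. In the ordinary regime it replaces $y(\theta)$ by $y(\theta-\delta)$. Condition \eqref{eq:VI} gives
\[
\int_0^\infty e^{-\eta\theta}\,\psi(y(\theta))\,\big[y(\theta)-y(\theta-\delta)\big]\,d\theta\ge0 .
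\]
Divide by $\delta$ and let $\delta\downarrow0$. Dominated convergence applies because $y$ is Lipschitz. Integrating by parts, and using $y(0)=0$ and \eqref{eq:Psi},
\[
0\le\int_0^\infty e^{-\eta\theta}\frac{d}{d\theta}\Psi(y(\theta))\,d\theta
=\eta\int_0^\infty e^{-\eta\theta}\Psi(y(\theta))\,d\theta
\le-\sigma\,\E[y(\theta)] .
\]
Thus $y\equiv0$, which proves the step.

\medskip\noindent\emph{Step 5: $a_+=a_-=0$.}
Now $\bar A=0$, so \eqref{eq:G} gives $G_\pm\le w_+\mu<s$. Everybody takes one quote, and firms charge $v$. \qed

\subsection{Proof of Proposition \ref{prop:survive}}

The set of strategies $\{a\in L^\infty(\nu):0\le a\le1\}$ is sequentially compact in the weak$^*$ topology, because $L^1(\nu)$ is separable. Each $\pi(\cdot\mid\omega)$ has a density in $L^1(\nu)$, so weak$^*$ convergence of strategies implies convergence of $q(\omega)$ in every state. By bounded convergence, $V$ attains its maximum.

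If $a$ is a maximizer, the derivative of $V$ at $a$ toward any strategy $\tilde a$ is nonpositive. This derivative is $\E[(wA(q)-s)(\tilde q-q)]$, so \eqref{eq:VI} holds.

Let $s\le\kappa\bar w$. The constant strategy $\hat q$ has potential $\hat q(\kappa\bar w-s)\ge0=V(0)$. If $\max V>0$, every maximizer has active search. Otherwise the constant strategy $\hat q$ is itself a maximizer. The last claim follows together with Proposition \ref{prop:collapse}. \qed

\medskip
We record a consequence. For $\alpha\in(0,1]$, a maximizer $a$ has at least the potential of $a+\alpha(1-a)$. Its search share therefore satisfies
\begin{equation}\label{eq:alpha}
\E\Big[w\big(\Phi(q+\alpha(1-q))-\Phi(q)\big)\Big]\le\alpha s\,\E[1-q].
\end{equation}

\subsection{Proof of Corollary \ref{cor:near}}

Part (ii) follows from Proposition \ref{prop:collapse}. For (i), let $P(q)=\bar w\Phi(q)-sq$. Its only local maxima on $[0,1]$ are $0$ and $q^U$. Since $P(\hat q)>0=P(0)$, its unique global maximizer is $q^U$. For any strategy,
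\[
\bar w\,V(a)=\E[wP(q)]+s\,\E[q(w-\bar w)] .
\]
Under an $\varepsilon$-secret structure, $\E[q(w-\bar w)]=\E\big[a(t)(\E[w\mid t]-\bar w)\big]\le\varepsilon$. Comparing a maximizer with the constant strategy $q^U$ gives
\[
w_K\,\E\big[P(q^U)-P(q)\big]\le s\varepsilon .
\]
As $\varepsilon\to0$, the share $q$ thus converges to $q^U$ in probability, uniformly over $\varepsilon$-secret structures. Consumer surplus converges to $CS^U$, which exceeds $CS^O$ by Atayev's Proposition 3. \qed

\subsection{Proof of Proposition \ref{prop:guarantee}}

(i) Take a maximizer of $V$ with active search. Since $\hat q>q^*$, the function $\Phi$ is concave on $[\hat q,1]$. Also $q+\hat q(1-q)=(1-q)\hat q+q\cdot1$ and $\Phi(q)\le\kappa q$. Hence
\[
\Phi(q+\hat q(1-q))-\Phi(q)\ge(1-q)\kappa\hat q+q\Phi(1)-\kappa q=\kappa\hat q\Big(1-\frac q\beta\Big),
\]
where
\[
\frac1\beta=1+\frac{\kappa-\Phi(1)}{\Phi(\hat q)}<1+\frac{0.0764-0.0731}{0.0671}<\frac1{0.95}.
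\]
With $\alpha=\hat q$, inequality \eqref{eq:alpha} gives $\bar w-\E[wq]/\beta\le(s/\kappa)(1-\E[q])$. Since $\beta>0.95>\kappa$,
\[
CS=\E[wq]-s\,\E[q]\ge\beta\Big(\bar w-\frac s\kappa\Big)+\Big(\frac\beta\kappa-1\Big)s\,\E[q]
\ge0.95\Big(\bar w-\frac s\kappa\Big).
\]

(ii) Choose two distinct numbers in $(s/A^*,s/\kappa)$ whose average $w_0$ exceeds $s/\kappa-\varepsilon/2$. Choose $p\in(0,1)$ with $pw_0\le\varepsilon/2$. Let $w$ take each of the two numbers with probability $(1-p)/2$, and the value $W=(\bar w-(1-p)w_0)/p$ with probability $p$. Then $W>\bar w\ge s/\kappa$. Set $v=W$. We have $\E[w]=\bar w$ and $s<\bar s_K$.

Announce publicly whether $w=W$. If it is not, use the structure of Proposition \ref{prop:collapse} for the conditional distribution, which is possible because $s>\kappa w_0$. On that event consumers obtain nothing in any equilibrium. Hence $CS\le pW\le\bar w-s/\kappa+\varepsilon$. \qed

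\subsection{Proof of Proposition \ref{prop:cheap}}

Put $h=2s/\ln(1/s)$. As $e\downarrow0$, we have $A(1-e)=\frac e2\big(\ln(1/e)+O(1)\big)$. Therefore, as $s\to0$,
\begin{equation}\label{eq:scale}
A(1-hz)/s\to z\quad\text{uniformly for $z$ in bounded subsets of $[0,\infty)$}.
\end{equation}
By \eqref{eq:scale} and concavity, the largest root of $wA(q)=s$ satisfies $w(1-q)/h\to1$ for each $w>0$. Thus $\Pi^U/h\to1$ and $\Pi^O/h\to1$. This proves the second limit and lets us replace $\Pi^U$ by $h$ in the other two.

\medskip\noindent\emph{The infimum.}
Take any equilibrium of any structure with $\Pi\le2h$. Use \eqref{eq:VI} with $\tilde q=0$, and then Jensen's inequality with weights $w/\bar w$:
\[
s\,(1-2h/w_K)\le s\,\E[q]\le\E[wA(q)]\le\bar w\,A(1-\Pi/\bar w).
\]
By \eqref{eq:scale}, $\Pi/h\ge1-o(1)$, uniformly over structures. Secrecy attains this bound.

\medskip
For the supremum, define
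\[
\tau=\frac12\sqrt{\frac{\E[1/w]}{\bar w}},\qquad z^*(w)=\tau+\frac1{2w}.
\]
Direct calculation gives
\begin{equation}\label{eq:zstar}
\E[wz^*]=R,\qquad \E[w(z^*)^2]=\E[z^*]=2\tau R .
\end{equation}
Since $w$ is nondegenerate, Jensen's inequality gives $R>1$.

\medskip\noindent\emph{Upper bound on the supremum.}
Fix $\alpha\in(0,1)$ and put $Z=2z^*(w_K)/(1-\alpha)$. For any structure, take a maximizer of $V$ and write $1-q=hz$. Let
\[
D(e)=\int_0^1A\big(1-(1-\alpha r)e\big)\,dr .
\]
Then \eqref{eq:alpha} reads $\E[wz\,D(hz)]\le s\,\E[z]$.

By \eqref{eq:scale}, $D(hz)/s\to(1-\alpha/2)z$ uniformly on $[0,Z]$. The function $D$ is concave and $D(1)=\Phi(\alpha)/\alpha>0$. For small $s$ and $Z\le z\le1/h$, it follows that $D(hz)\ge\min\{D(hZ),D(1)\}=D(hZ)$. So
\[
D(hz)/s\ge(1-\alpha/2)\min\{z,Z\}-o(1)\quad\text{uniformly on }[0,1/h].
\]
For all $s$ below a bound that does not depend on the structure, we obtain
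\[
(1-\alpha)\,\E[wz\min\{z,Z\}]\le\E[z].
\]
With $\tilde z=(1-\alpha)z$ and $\tilde Z=2z^*(w_K)$, this is $\E[w\tilde z\min\{\tilde z,\tilde Z\}]\le\E[\tilde z]$.

Since $1+2\tau w=2wz^*$, in every state
\[
(1+2\tau w)\tilde z-w\tilde z\min\{\tilde z,\tilde Z\}\le w(z^*)^2 .
\]
For $\tilde z\le\tilde Z$ this is $w(\tilde z-z^*)^2\ge0$. For $\tilde z>\tilde Z$ the left side is nonpositive, because $\tilde Z\ge2z^*(w)$. Taking expectations and using \eqref{eq:zstar} gives $2\tau\,\E[w\tilde z]\le2\tau R$. Hence $\Pi/h=\E[wz]\le R/(1-\alpha)$. As $\alpha$ is arbitrary, $\limsup_{s\to0}\sup_I\Pi(I,s)/h\le R$.

\medskip\noindent\emph{Lower bound on the supremum.}
Let the state be the cost. Send a warning to a share $hz^*(w)$ of consumers and a blank signal to the rest. In an equilibrium, let $b$ be the probability that a warned consumer takes one quote, and $hr$ the same probability for an unwarned consumer. Then
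\[
1-q=h\big[bz^*+r(1-hz^*)\big].
\]
Suppose that along some sequence $s\to0$ there are equilibria with $\Pi/h\to R'<R$. Then $r$ is bounded, and along a subsequence $(b,r)\to(b_0,r_0)$. Put $z_0=b_0z^*+r_0$. Since $\E[wz_0]=R'<R$, we have $b_0<1$.

Warned consumers thus take two quotes with positive probability far along the sequence. Their optimality condition and \eqref{eq:scale} give
\begin{equation}\label{eq:warn}
\E[z^*(wz_0-1)]\ge0 .
\end{equation}
If $r_0=0$, the left side equals $(b_0-1)\E[z^*]<0$ by \eqref{eq:zstar}, a contradiction.

If $r_0>0$, unwarned consumers mix far along the sequence, and their indifference gives $\E[wz_0]=1$. The left side of \eqref{eq:warn} is then the covariance of $z^*$ and $wz_0$. But $z^*$ strictly decreases in $w$, while $wz_0=b_0/2+(b_0\tau+r_0)w$ strictly increases. The covariance is negative, again a contradiction.

Hence $\liminf_{s\to0}\Pi(I,s)/h\ge R$ for these structures. \qed

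\begin{thebibliography}{99}\small

\bibitem{at} Atayev, A. (2022): ``Information Asymmetry and Search Intensity,'' arXiv:2206.04576. Later version: ZEW Discussion Paper 23-043. Numbering refers to the 2022 version.

\bibitem{bbm} Bergemann, D., B. Brooks and S. Morris (2021): ``Search, Information, and Prices,'' \emph{Journal of Political Economy}, 129, 2275--2319.

\bibitem{bj} Burdett, K. and K. Judd (1983): ``Equilibrium Price Dispersion,'' \emph{Econometrica}, 51, 955--969.

\bibitem{cvd} Carlsson, H. and E. van Damme (1993): ``Global Games and Equilibrium Selection,'' \emph{Econometrica}, 61, 989--1018.

\bibitem{da} Dana, J. (1994): ``Learning in an Equilibrium Search Model,'' \emph{International Economic Review}, 35, 745--771.

\bibitem{di} Diamond, P. (1971): ``A Model of Price Adjustment,'' \emph{Journal of Economic Theory}, 3, 156--168.

\bibitem{ddz} Duffie, D., P. Dworczak and H. Zhu (2017): ``Benchmarks in Search Markets,'' \emph{Journal of Finance}, 72, 1983--2044.

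\bibitem{ff} Fershtman, C. and A. Fishman (1992): ``Price Cycles and Booms: Dynamic Search Equilibrium,'' \emph{American Economic Review}, 82, 1221--1233.

\bibitem{fmp} Frankel, D., S. Morris and A. Pauzner (2003): ``Equilibrium Selection in Global Games with Strategic Complementarities,'' \emph{Journal of Economic Theory}, 108, 1--44.

\bibitem{jpw} Janssen, M., P. Pichler and S. Weidenholzer (2011): ``Oligopolistic Markets with Sequential Search and Production Cost Uncertainty,'' \emph{RAND Journal of Economics}, 42, 444--470.

\bibitem{km} Kajii, A. and S. Morris (1997): ``The Robustness of Equilibria to Incomplete Information,'' \emph{Econometrica}, 65, 1283--1309.

\bibitem{klm} Karp, L., I. H. Lee and R. Mason (2007): ``A Global Game with Strategic Substitutes and Complements,'' \emph{Games and Economic Behavior}, 60, 155--175.

\bibitem{kst} Koessler, F., M. Scarsini and T. Tomala (2026): ``Information Design and Full Implementation in Nonatomic Games,'' arXiv:2502.05920.

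\bibitem{mot} Morris, S., D. Oyama and S. Takahashi (2024): ``Implementation via Information Design in Binary-Action Supermodular Games,'' \emph{Econometrica}, 92, 775--813.

\bibitem{ot} Oyama, D. and S. Takahashi (2020): ``Generalized Belief Operator and Robustness in Binary-Action Supermodular Games,'' \emph{Econometrica}, 88, 693--726.

\bibitem{ru} Rubinstein, A. (1989): ``The Electronic Mail Game: Strategic Behavior under `Almost Common Knowledge','' \emph{American Economic Review}, 79, 385--391.

\bibitem{sa} Sandholm, W. (2001): ``Potential Games with Continuous Player Sets,'' \emph{Journal of Economic Theory}, 97, 81--108.

\bibitem{ta} Tappata, M. (2009): ``Rockets and Feathers: Understanding Asymmetric Pricing,'' \emph{RAND Journal of Economics}, 40, 673--687.

\bibitem{ui} Ui, T. (2001): ``Robust Equilibria of Potential Games,'' \emph{Econometrica}, 69, 1373--1380.

\bibitem{wh} Whitmeyer, M. (2020): ``Persuasion Produces the (Diamond) Paradox,'' arXiv:2011.13900.

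\bibitem{yy} Yang, H. and L. Ye (2008): ``Search with Learning: Understanding Asymmetric Price Adjustments,'' \emph{RAND Journal of Economics}, 39, 547--564.

\bibitem{ye} Yedla, A., Y.-Y. Jian, P. Nguyen and H. Pfister (2012): ``A Simple Proof of Threshold Saturation for Coupled Scalar Recursions,'' \emph{International Symposium on Turbo Codes and Iterative Information Processing}.

\end{thebibliography}

\end{document}
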